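# Identifying Two Networks from Panel Data: Undirected Ties and Lower Bounds for Directed Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The people whose outcomes affect an individual need not be the people whose characteristics do. We ask when panel data identify both networks if no link of either is observed. We study a stable linear model with a common own-covariate slope, no self-links, and no tie on which the two effects cancel. If both networks are symmetric, we determine exactly when one covariate generically suffices. Fix any graph of ties, sparse or dense, and any division of each tie between the two channels. For almost all tie strengths, both networks are globally identified unless every component belongs to an explicit family of graphs with perfect matchings. In that case identification fails. We also show how far symmetry can be relaxed when each covariate has its own network. With $N\ge3$ individuals, the number of covariates needed to identify almost every structure is exactly $1$, $2$, $\lceil N/2\rceil$ or $N$, according as symmetry is imposed on all networks, on the covariate networks only, on the outcome network only, or on none.

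*JEL Classification: C31, C33, D85.*

## 1 Introduction

Social influence runs through outcomes and through characteristics, and the two channels can connect different agents. A government may match the tax rates of its political rivals while its tax base responds to income in its trading partners. A student may copy the effort of friends and benefit from the ability of lab partners. Only the first kind of tie generates a social multiplier, so it matters which ties are of which kind.

Consider a panel of individuals $i=1,\dots,N$ over periods $t=1,\dots,T$, with
$$
y_{it}=\sum_j W_{y,ij}\,y_{jt}+\beta x_{it}+\sum_j W_{x,ij}\,x_{jt}+\epsilon_{it}. \tag{1}
$$
In the language of Manski (1993), $W_y$ carries endogenous effects and $W_x$ carries exogenous effects. Neither matrix is observed.

De Paula, Rasul and Souza (2025), henceforth DRS, study the recovery of networks from such panels when $W_y=\rho W$ and $W_x=\gamma W$ for a single matrix $W$. They point out that otherwise (1) has $2N(N-1)+1$ parameters and only $N^2$ reduced-form coefficients. With several covariates, they let the networks differ provided one covariate shares the endogenous network. They leave the removal of this restriction as an open problem.

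We first show that, for undirected networks, the restriction can nearly always be removed. Suppose that $W_y$ and $W_x$ are symmetric with zero diagonals, that the system is stable, and that the two effects do not cancel on any tie. Describe a tie by its *strength* and by its *mix* of the two channels. Theorem 2 says that, for any graph and any mixes, almost all strengths make $(W_y,W_x,\beta)$ globally identified, with one exception. Identification fails when every component of the graph has three properties:

- it has a perfect matching;
- each of its nodes lies in an independent set containing half of its nodes;
- the mix is constant along each of its perfect matchings.

This cannot happen if $N$ is odd or if someone is isolated. The researcher need not know the graph, the mixes, or a bound on the number of ties.

Counting parameters does not give this result. Sparse networks have measure zero, and on many of them the linear equations implied by symmetry have a large solution space. The proof uses the matching structure of the graph to show that all solutions nevertheless agree on $\beta$ and place no net effect outside the true graph.

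We then prove lower bounds. Let each of $K$ covariates spill over through its own unknown network, and let $N\geq3$. Theorem 3 gives the least $K$ at which almost every structure is identified. It is $2$ if only the covariate networks are symmetric, $\lceil N/2\rceil$ if only $W_y$ is, and $N$ if none is. For the 48 states in the application of DRS, the unrestricted model would need 48 covariates. Even then, one unreciprocated tie would destroy identification (Proposition 1).

Our results add to a literature that began with known networks (Manski, 1993; Bramoullé, Djebbari and Fortin, 2009). Blume, Brock, Durlauf and Jayaraman (2015) allow two networks, and obtain identification from knowledge of the exogenous network or of particular absent links. Manresa (2016) estimates an unknown exogenous network without endogenous effects. Rose (2015) identifies unknown networks through sparsity, and Juodis, Kapetanios and Sarafidis (2026) estimate latent networks by high-dimensional screening. Lewbel, Qu and Tang (2023) recover social effect coefficients from many groups with unobserved links. To our knowledge, earlier work does not identify two unrelated networks from the coefficients on one covariate without sparsity or known links.

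Symmetry has been used before to identify a *single* spatial weights matrix from second moments (Bhattacharjee and Jensen-Butler, 2013; see also Beenstock and Felsenstein, 2012). That approach restricts the covariance of the disturbances, which we leave free. We also borrow several tools. The description of the symmetric matrices that symmetrize a given matrix is classical (Taussky and Zassenhaus, 1959). The link between squared eigenvectors and commuting matrices with zero diagonal appears in Coutinho, Godsil, Guo and Zhan (2018). Our matching arguments follow Tutte (1953) and the Gallai–Edmonds theory (Lovász and Plummer, 1986). The two-covariate case uses simultaneous diagonalization, as in Rigobon (2003).

Section 2 contains the identification results and the lower bounds. Section 3 covers computation and estimation, and Section 4 discusses limitations. Proofs are in the Appendix, and none relies on the theorems of DRS.

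## 2 Identification

### 2.1 Setup

The number of individuals is fixed and the networks do not change over time. The reduced form of (1) is $y_t=\Pi x_t+(I-W_y)^{-1}\epsilon_t$, where
$$
\Pi=(I-W_y)^{-1}(\beta I+W_x). \tag{2}
$$
If $\mathbb E(\epsilon_t\mid x_t)=0$ and $\mathbb E(x_tx_t')$ is nonsingular, then $\Pi$ is identified. We ask whether it determines the structure $\theta=(W_y,W_x,\beta)$.

Write $\iota$ for a vector of ones and $\operatorname{diag}(\cdot)$ for the vector of diagonal entries. Define
$$
A=I-W_y,\qquad C=\beta W_y+W_x,\qquad M=A^{-1}C=\Pi-\beta I. \tag{3}
$$
The entry $C_{ij}$ is the net first-round effect of $x_j$ on $y_i$. We make four assumptions.

**(A1)** $W_y$ and $W_x$ have zero diagonals.

**(A2)** The spectral radius of $W_y$ is less than one.

**(A3)** If $W_{y,ij}\neq0$, then $C_{ij}\ne0$.

**(A4)** $W_y$ and $W_x$ are symmetric.

Assumption (A3) is the tie-by-tie form of the usual condition $\rho\beta+\gamma\neq0$. It places no limit on the number of ties. Assumption (A4) replaces the common network. Symmetry of $W_y$ is familiar from network games with a potential (Bramoullé, Kranton and D'Amours, 2014), and we ask the same of $W_x$. Entries may have either sign, and no row sum is normalized.

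Let $\Theta$ be the set of structures satisfying (A1)–(A4). A structure is *globally identified* if no other element of $\Theta$ has the same $\Pi$. It is *locally identified* if this holds within some neighborhood of it.

To see how the assumptions work, let
$$
\Pi=\frac16\begin{bmatrix}8&4&2\\4&8&4\\0&3&6\end{bmatrix},
$$
and write $a,b,d$ for the unknown entries $W_{y,12},W_{y,13},W_{y,23}$. Then
$$
6(I-W_y)\Pi=\begin{bmatrix}8-4a&4-8a-3b&2-4a-6b\\4-8a&8-4a-3d&4-2a-6d\\-8b-4d&3-4b-8d&6-2b-4d\end{bmatrix}.
$$
This matrix equals $6(\beta I+W_x)$, so it is symmetric with a constant diagonal. Symmetry gives $b=0$, and the diagonal gives $d=0$ and $a=1/2$. Hence $\beta=1$, $W_{x,23}=1/2$ and $W_{x,12}=W_{x,13}=0$. Individuals 1 and 2 interact only through outcomes, and individuals 2 and 3 only through characteristics.

### 2.2 Main Identification Results

The equations in the example are linear, and this is true in general.

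**Theorem 1.** *Let $\theta$ satisfy (A1), (A2) and (A4). The structures that satisfy these assumptions and have the same reduced form are*
$$
(W_y-\Delta,\;\; W_x+\Delta\Pi-\delta I,\;\; \beta+\delta),
$$
*where $W_y-\Delta$ satisfies (A2) and*
$$
\Delta=\Delta',\qquad \operatorname{diag}(\Delta)=0,\qquad \Delta\Pi=\Pi'\Delta,\qquad \operatorname{diag}(\Delta\Pi)=\delta\iota. \tag{4}
$$
*Suppose that $\Pi$ has distinct eigenvalues $\pi_1,\dots,\pi_N$, and let $h_k$ be the entrywise square of a left eigenvector for $\pi_k$. Then (4) has only the zero solution if and only if*
$$
\begin{bmatrix}h_1&\cdots&h_N&0\\ \pi_1h_1&\cdots&\pi_Nh_N&\iota\end{bmatrix}
$$
*has rank $N+1$.*

We say that the *rank condition* holds if (4) has only the zero solution. It is sufficient for identification in $\Theta$, but it fails on many sparse graphs. Let the $d$ columns of $U$ be a basis of $\ker C$. For symmetric $S$, the matrix $\Delta=AUSU'A$ solves (4) with $\delta=0$ whenever its diagonal vanishes. So the rank condition fails if $d(d+1)/2>N$, as it does for every star with $N\ge5$.

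To treat all graphs, let $G$ have an edge $ij$ whenever $C_{ij}\neq0$. By (A3), $G$ is the union of the two networks. Give each edge the *strength* $c_{ij}=C_{ij}$ and the *mix* $r_{ij}=W_{y,ij}/C_{ij}$, so that
$$
W_{y,ij}=r_{ij}c_{ij},\qquad W_{x,ij}=(1-\beta r_{ij})c_{ij}.
$$
Every element of $\Theta$ has this form. A purely exogenous tie has mix $0$, and a purely endogenous tie has mix $1/\beta$. With a common network, all mixes equal $\rho/(\rho\beta+\gamma)$.

A *perfect matching* is a set of disjoint edges that covers all nodes. An *independent set* is a set of nodes with no edge between them. Call a connected component $H$ of $G$ **exceptional** if

1. $H$ has a perfect matching;
2. every node of $H$ lies in an independent set containing half of the nodes of $H$; and
3. within each perfect matching of $H$, all edges have the same mix.

An isolated pair is exceptional. So is a bipartite component with a perfect matching and a constant mix. An isolated individual is not. Our last condition concerns the true structure only, and is not imposed on its rivals.

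**(A5)** Some component of $G$ is not exceptional.

**Theorem 2.** *Fix any graph $G$, any real mixes on its edges, and any $\beta$. The following holds for almost every vector of strengths satisfying (A2).*

*(a) If (A5) holds, then $\theta$ is globally identified in $\Theta$.*

*(b) If (A5) fails, then $\theta$ is not locally identified. The identified set lies on a line and contains a segment around $\theta$, along which both $\beta$ and $W_y$ vary.*

In part (a), a rival may have any graph, any mixes and any strengths. "Almost every" cannot be replaced by "every": on the complete graph with equal strengths and equal mixes, $\Delta=\iota\iota'-I$ solves (4) for some $\delta$. This is Manski's reflection problem.

Condition (A5) is mild.

**Corollary 1.** *Whatever the mixes, (A5) holds if $N$ is odd, if someone is isolated, or if $G$ has no independent set of size $N/2$. For an Erdős–Rényi graph with any edge probability $p_N$, one of these conditions holds with probability tending to one as $N\to\infty$.*

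One can also fix the two networks' graphs and let their weights vary separately.

**Corollary 2.** *Fix $\beta\ne0$ and any two graphs $G_y$ and $G_x$. For almost all symmetric $W_y$ supported on $G_y$ and $W_x$ supported on $G_x$ that satisfy (A2), global identification fails if and only if every component of $G_y\cup G_x$ is either*

- *a single edge, or*
- *a graph with properties 1 and 2, each of whose perfect matchings lies wholly in $G_y\setminus G_x$ or wholly in $G_x\setminus G_y$.*

*In particular, if $G_y=G_x$, it fails only when the population consists of isolated pairs.*

Let $\nu(G)$ be the largest number of nodes that can be covered by node-disjoint edges and odd cycles. When $\nu(G)\geq N-1$, we need not impose (A3) on rivals.

**Corollary 3.** *In the setting of Theorem 2, if (A5) holds and $\nu(G)\ge N-1$, then the rank condition holds for almost all strengths.*

The mixes in Theorem 2 may all be equal. So under (A5), a common symmetric network is generically identified even when the researcher does not assume that it is common. The restriction can then be checked against the data.

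### 2.3 Extensions

#### 2.3.1 Directed Networks and Multiple Covariates

We now ask whether further covariates can take the place of symmetry. Let
$$
y_t=W_yy_t+\sum_{k=1}^K(\beta_kI+W_k)x_{k,t}+\epsilon_t,\qquad \Pi_k=A^{-1}(\beta_kI+W_k).
$$
Put $C_k=\beta_kW_y+W_k$, and say that $i$ is *tied to* $j$ if $C_{k,ij}\ne0$ for some $k$. Assumption (A1) now covers all $K+1$ networks. Assumption (A3) says that $i$ is tied to $j$ whenever $W_{y,ij}\ne0$. We keep (A1)–(A3) and consider four parameter spaces.

| Matrices required to be symmetric | $K^*$ |
|---|---|
| $W_y$ and all $W_k$ | $1$ |
| all $W_k$ | $2$ |
| $W_y$ | $\lceil N/2\rceil$ |
| none | $N$ |

**Theorem 3.** *Let $N\geq3$ and $K\ge1$, and take any of the four parameter spaces.*

*(a) If $K\ge K^*$, almost every structure is globally identified from $\Pi_1,\dots,\Pi_K$.*

*(b) If $K<K^*$, no structure in which everyone is tied to everyone else is locally identified, and hence almost none is. If (A3) is not imposed, no structure at all is locally identified.*

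Here "almost every" refers to Lebesgue measure on the whole parameter space, so part (a) concerns dense networks. Without symmetry there is no counterpart to Theorem 2, however large $K$ is.

**Proposition 1.** *Impose (A1)–(A3) and no symmetry. For any $K$, a structure can be locally identified only if all ties are reciprocated and they form a complete multipartite graph.*

This applies even if the true networks happen to be symmetric.

#### 2.3.2 Fixed Effects and Unequal Sizes

Under strict exogeneity, individual fixed effects are removed by demeaning over time. This leaves $\Pi$ unchanged.

Influence may also be asymmetric because units differ in size. Suppose that $\Lambda W_y$ and $\Lambda W_x$ are symmetric for a known positive diagonal matrix $\Lambda$, such as a matrix of populations. Then $\Lambda^{1/2}y_t$ and $\Lambda^{1/2}x_t$ follow (1) with symmetric networks and with the same graph and mixes. The results of Section 2.2 apply to the transformed data.

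## 3 Implementation

By (2), $(W_y,\beta)$ solves
$$
(I-W_y)\Pi=\Pi'(I-W_y),\qquad \operatorname{diag}\big((I-W_y)\Pi\big)=\beta\iota. \tag{5}
$$
Write this as $R(\Pi)\phi=b(\Pi)$, where $\phi$ collects $\beta$ and the entries of $W_y$ above the diagonal. Both $R$ and $b$ are affine in $\Pi$.

Under the conditions of Theorem 2(a), its proof recovers $\theta$ in two linear steps.

1. Solve (5). The pairs at which $(I-W_y)(\Pi-\beta I)$ is nonzero for some solution are exactly the edges of $G$.
2. Solve (5) again with $W_y$ set to zero off $G$. The solution is unique, and $W_x=(I-W_y)\Pi-\beta I$.

Under the rank condition one step is enough, and it gives an estimator in closed form. Let $\hat\phi$ be the least squares solution of $R(\hat\Pi)\phi=b(\hat\Pi)$. Let $\hat W_x$ be the symmetric part of $(I-\hat W_y)\hat\Pi$, with its diagonal set to zero.

**Proposition 2.** *Assume (A1), (A2), (A4) and the rank condition. If $N$ is fixed and $\sqrt T(\hat\Pi-\Pi)$ has a centered normal limit, then so does $\sqrt T(\hat\theta-\theta)$.*

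## 4 Discussion

For undirected ties, a common network is generically unnecessary for identification outside an explicit family of graphs. For directed ties, dropping it requires as many covariates as individuals, and on most graphs no number is enough.

Our results have limits. They do not cover networks that are row-normalized by unknown degrees, or common shocks correlated with the covariates. Proposition 2 is a long-panel result and says nothing about precision when $N$ is large relative to $T$. For the two middle rows of the table we have found the number of covariates, but we have not classified the sparse graphs that are identified.

## Appendix: Proofs

Under (A2) and (A4), $A$ is positive definite and $C$ is symmetric. So there is a basis $v_1,\dots,v_N$ with $v_k'Av_l=1\{k=l\}$ and $Cv_k=\lambda_kAv_k$. Put $w_k=Av_k$, and let $h_k$ be the entrywise square of $w_k$. Then
$$
A=\sum_k w_kw_k',\qquad M=\sum_k\lambda_kv_kw_k',\qquad CM^p=\sum_k\lambda_k^{p+1}w_kw_k'\quad(p\geq0). \tag{6}
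$$
In particular, $\sum_k\lambda_kh_k=\operatorname{diag}(C)=0$. System (4) is unchanged if $\Pi$ is replaced by $M$. We write $v(i)$ for entry $i$ of a vector $v$, and $e_i$ for a unit vector.

### Theorem 1

*Proof.* A rival with endogenous network $W_y-\Delta$ and slope $\beta+\delta$ has reduced form $\Pi$ exactly when its exogenous network is
$$
(A+\Delta)\Pi-(\beta+\delta)I=W_x+\Delta\Pi-\delta I.
$$
Conditions (A1) and (A4) for the rival are then (4).

Any symmetric matrix can be written as $\Delta=\sum_{k,l}\alpha_{kl}w_kw_l'$ with $\alpha_{kl}=\alpha_{lk}$. Then $\Delta M=\sum_{k,l}\alpha_{kl}\lambda_lw_kw_l'$, which is symmetric if and only if
$$
\alpha_{kl}=0\quad\text{whenever }\lambda_k\neq\lambda_l. \tag{7}
$$
The $w_k$ are left eigenvectors of $\Pi$, with $\pi_k=\beta+\lambda_k$. If these eigenvalues are distinct, (4) reduces to $\sum_k\alpha_{kk}h_k=0$ and $\sum_k\alpha_{kk}\pi_kh_k=\delta\iota$. ∎

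For later use, the rival's versions of $A$ and $C$ are
$$
\tilde A=A+\Delta,\qquad \tilde C=C+\Delta M-\delta\tilde A. \tag{8}
$$

### Lemmas for Theorem 2

In the lemmas, $H$ is a graph on $n$ nodes with fixed mixes. The matrices $A,C,M$ and system (4) refer to $H$. Strengths may be zero, and they satisfy (A2) whenever $A$ or $M$ is used.

A property holds *generically* if it holds off the zero set of a nonzero polynomial in the strengths. We often use the following fact: if a matrix with entries rational in the strengths has full column rank at one point, then it has full column rank generically.

A *frame* is a collection of node-disjoint edges and odd cycles, called *blocks*, that covers the largest possible number $\nu=\nu(H)$ of nodes. The remaining nodes are *exposed*. We write $\partial S$ for the set of neighbors of a set $S$ of nodes.

Strengths are *regular* if $M$ has exactly $\nu$ nonzero eigenvalues and these are distinct. We label them $\lambda_1,\dots,\lambda_\nu$. At regular strengths, (6) and the Vandermonde determinant give
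$$
\operatorname{span}\{w_kw_k':k\le\nu\}=\operatorname{span}\{CM^p:0\le p<\nu\}. \tag{9}
$$
By (7), every solution of (4) then satisfies
$$
\Delta=\sum_{k\le\nu}\alpha_kw_kw_k'+AUSU'A,\qquad \Delta M=\sum_{k\le\nu}\alpha_k\lambda_kw_kw_k', \tag{10}
$$
where the columns of $U$ span $\ker C$ and $S$ is symmetric.

**Lemma 1.** *(a) The largest rank of $C$ is $\nu$.*

*(b) For any frame, there are regular strengths that vanish off the frame and have the following property. Each $w_k$ with $k\le\nu$ is supported on one block, and the stacked vectors $(h_k,\lambda_kh_k)$ belonging to a block are linearly independent. For an edge block, they remain independent when restricted to the two coordinates of either end.*

*(c) Generic strengths are regular.*

*Proof.* A symmetric matrix of rank $m$ has a nonzero principal minor of order $m$. A nonzero term of that minor covers $m$ nodes by disjoint edges and cycles, and even cycles can be split into edges. So $\operatorname{rank}C\le\nu$. Equality is attained in (b), which we prove next.

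An edge with mix $r$ and small strength $c\ne0$ has the distinct eigenvalues $\lambda_\pm=\pm c/(1\mp rc)$, with $w_\pm\propto(1,\pm1)'$. It therefore has the stated property.

On an odd cycle, first give nonzero strengths only to a matching that misses one node $z$, and choose them so that the eigenvalues are distinct. The remaining eigenvalue is $0$, with $h=e_z$, so the vectors $(h_k,\lambda_kh_k)$ are independent. Distinctness and independence survive when the other edges of the cycle receive small nonzero strengths. The cycle's block of $C$ then has determinant $2\prod_e c_e\neq0$.

Treat the blocks in turn. Take each block's strengths so small that its eigenvalues are smaller in modulus than all earlier ones. This proves (b).

For (c), the characteristic polynomial of $M$ is $s^{n-\nu}\chi(s)$, where $\chi$ has coefficients rational in the strengths. Regularity means that $\chi(0)$ and the discriminant of $\chi$ are nonzero. By (b), this holds at one point. ∎

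**Lemma 2.** *(a) If $\operatorname{rank}C=\nu$, the nodes at which some vector of $\ker C$ is nonzero form an independent set.*

*(b) Suppose $H$ has an edge. Generically, if $\Gamma$ is symmetric, has a constant diagonal, vanishes at distinct nonadjacent nodes and satisfies $\Gamma M=0$, then $\Gamma=0$.*

*Proof.* (a) Otherwise some $u\in\ker C$ has $u(i)u(j)\ne0$ for an edge $ij$. Let $E=e_ie_j'+e_je_i'$, so that $U'EU\neq0$. Split $\mathbb R^n$ into the range and the kernel of $C$. The Schur complement of the range block in $C+\varepsilon E$ is $\varepsilon U'EU+O(\varepsilon^2)$. So $C+\varepsilon E$ has rank above $\nu$ for small $\varepsilon\ne0$, contrary to Lemma 1(a).

(b) Fix strengths with $\operatorname{rank}C=\nu$. Suppose that $\Gamma$ has the stated pattern and that $\Gamma C=0$. Its rows and columns lie in $\ker C$, so by (a) it vanishes on every edge. It also has a zero diagonal entry at one end of any edge. Hence $\Gamma=0$, and $\Gamma\mapsto\Gamma C$ is injective.

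Now multiply all strengths by $\eta$. Then $M/\eta\to C$ as $\eta\to0$. So $\Gamma\mapsto\Gamma M$ is injective at one point, and hence generically. ∎

Call a graph with at least one edge **rigid** if the $\nu$ vectors
$$
\iota,\ \operatorname{diag}(CM),\ \dots,\ \operatorname{diag}(CM^{\nu-1})
$$
are linearly independent at some strengths, and hence generically. At regular strengths, by (9), this independence is equivalent to the statement that the solutions of
$$
\sum_{k\le\nu}a_kh_k=\delta\iota \tag{11}
$$
are exactly the multiples of $(a,\delta)=(\lambda,0)$.

An edge together with an isolated node is rigid, because $\operatorname{diag}(CA^{-1}C)$ is positive on the edge and zero at the third node. Adding edges without changing $\nu$ preserves rigidity, since the new strengths can be set to zero. In particular, a path on three nodes is rigid. The next two lemmas give further ways to enlarge a rigid graph.

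**Lemma 3.** *Let $H$ be rigid. Form $H^+$ by adding a node $z$ and some edges at $z$. If $\nu(H^+)\le\nu(H)+1$, then $H^+$ is rigid.*

*Proof.* If $\nu$ is unchanged, set the new strengths to zero.

Otherwise take generic strengths on $H^+$, and let $C_H$ be the block of $C$ on $H$. The vector $b$ of new strengths lies in the range of $C_H$, since otherwise the rank would rise by two. Replace $b$ by $\varepsilon b$. For $\varepsilon\neq0$, the rank of $C$ is $\nu(H)+1$ and its kernel contains $\ker C_H\oplus0$.

As $\varepsilon\to0$, $\nu(H)$ of the nonzero eigenvalues converge to those of $H$, together with their eigenvectors. The remaining nonzero eigenvalue tends to zero. Its eigenvector is $A$-orthogonal to the others and to $\ker C_H\oplus0$, so its only possible limits are $\pm e_z$.

The columns of (11) therefore converge to the vectors $h_k$ of $H$, together with $e_z$ and $\iota$. These have rank $\nu(H)+1$ because $H$ is rigid. So for small $\varepsilon\ne0$ the solution space of (11) is one-dimensional. ∎

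**Lemma 4.** *Let $H$ be rigid and let $i$ be one of its nodes. Form $H^+$ by adding nodes $j,l$ and edges $ij,jl$. Then $\nu(H^+)=\nu(H)+2$. If the component of $i$ in $H$ has an edge whose mix differs from $r_{jl}$, then $H^+$ is rigid.*

*Proof.* Let $ij$ have strength $b$ and mix $q$. Let $jl$ have strength $c\ne0$ and mix $r$. Row and column $l$ of $C$ can be used to clear the entry $b$. So the rank exceeds that on $H$ by two, which gives the first claim.

*Step 1: a limiting system.* Fix generic strengths on $H$ and a generic small $c$. At $b=0$, the nonzero eigenvalues are the "old" ones of $H$ and the two eigenvalues $\lambda_\pm$ of the edge $jl$. They are distinct, so $\lambda_k$ and $h_k$ are analytic in $b$ near $0$. They are also even in $b$, because changing the signs of coordinates $j$ and $l$ replaces $b$ by $-b$.

At $b=0$ we have $h_k(j)=h_k(l)$ for each of these eigenvalues. Hence the limits
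$$
\psi_k=\lim_{b\to0}\frac{h_k(j)-h_k(l)}{b^2}
$$
exist. They satisfy $\sum_k\lambda_k\psi_k=0$, because $\sum_k\lambda_kh_k=0$ for every $b$. Put
$$
\omega=\sum_{k\text{ old}}\lambda_k\psi_k .
$$

In system (11) for $H^+$, replace equation $j$ by the difference of equations $j$ and $l$, divided by $b^2$. Let $b\to0$. In the limiting system:

- the equations on $H$ give $\delta=0$ and $a_k=s\lambda_k$ for all old $k$, for some $s$;
- equation $l$ gives $a_\pm=\tilde s\lambda_\pm$, for some $\tilde s$;
- the remaining equation, $\sum_ka_k\psi_k=0$, becomes $(s-\tilde s)\omega=0$.

If $\omega\neq0$, the limiting system has a one-dimensional solution space. The same then holds for small $b\ne0$, and $H^+$ is rigid.

*Step 2: computing $\omega$.* Take an old eigenpair $(\lambda,v)$ at small $b$. Put $\mu=1/\lambda$, $\xi=c(r+\mu)$ and $\zeta=c(q-r)$. We have $\xi^2\neq1$, because $1/\lambda_\pm=-r\pm1/c$ at $b=0$. Rows $l$ and $j$ of $(A-\mu C)v=0$ give
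$$
v(l)=\xi v(j),\qquad v(j)=\frac{b(q+\mu)v(i)}{1-\xi^2}.
$$
Since $w=\mu Cv$, it follows that
$$
w(l)=\mu b\,v(i)\frac{\xi+\zeta}{1-\xi^2},\qquad w(j)=\mu b\,v(i)\frac{1+\xi\zeta}{1-\xi^2}.
$$
Now $(1+\xi\zeta)^2-(\xi+\zeta)^2=(1-\xi^2)(1-\zeta^2)$. Therefore
$$
\omega=(1-\zeta^2)\sum_{k\text{ old}}\frac{\mu_kv_k(i)^2}{1-c^2(r+\mu_k)^2},
$$
where the eigenpairs are now those of $H$. Define
$$
g(\mu)=\big[(A_H-\mu C_H)^{-1}\big]_{ii}=\text{constant}+\sum_{k\text{ old}}\frac{\mu_kv_k(i)^2}{\mu_k-\mu}.
$$
Partial fractions give
$$
\omega=-\frac{1-\zeta^2}{2c}\Big[g(-r+1/c)-g(-r-1/c)\Big].
$$

*Step 3: $\omega$ is generically nonzero.* It suffices to show that $g(-r+z)$, a rational function of $z$ and the strengths on $H$, is not even in $z$. Its Neumann series in the strengths is
$$
g(-r+z)=\sum_{\text{closed walks at }i}\ \prod_e\big[c_e(z+r_e-r)\big]^{m_e},
$$
where $m_e$ is the number of times the walk uses edge $e$.

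Take an edge $f$ in the component of $i$ with $r_f\ne r$. Take a closed walk at $i$ that spends more than half of its steps on $f$. For this walk, the coefficient of $\prod_ec_e^{m_e}$ in the series is a positive integer times $\prod_e(z+r_e-r)^{m_e}$. This polynomial has the nonzero root $r-r_f$ with multiplicity above half its degree. So it is not even. ∎

**Lemma 5.** *Let $H$ be connected, with $\nu<n$. Generically, every solution of (4) has $\delta=0$ and $\Delta M=\alpha C$ for some scalar $\alpha$.*

*Proof.* If $n=1$, then $M=C=0$ and the claim is immediate. Let $n\ge2$.

Suppose a frame exposes $j$, and let $i$ be a neighbor of $j$. If $i$ were exposed or lay on a cycle block, we could cover more nodes. So $i$ lies in an edge block $il$. Replacing $il$ by $ij$ gives another frame. Call this a *swap with pivot $i$*. Swaps are reversible and leave cycle blocks unchanged. Fix a frame $F_0$, and let $\mathcal F$ be the set of frames reachable from it by swaps.

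*Case 1: some swap in $\mathcal F$ exchanges edges with different mixes.* Then some frame $F$ has a block $il$ and exposes a neighbor $j$ of $i$, with $r_{il}\neq r_{ij}$. The path $l,i,j$ is rigid and carries two different mixes.

We enlarge this path in stages. After each stage, the current subgraph is connected and rigid, and it consists of whole blocks of $F$, exposed nodes, and some connecting edges. Its value of $\nu$ is the number of its nodes that $F$ covers, since otherwise $F$ could be improved.

If the subgraph does not span $H$, take an edge of $H$ from it to an outside node $z_1$.

- If $z_1$ is exposed, add it by Lemma 3. The value of $\nu$ does not change.
- If $z_1$ lies in an edge block, add that block by Lemma 4. The lemma applies because the subgraph carries two different mixes.
- If $z_1$ lies on a cycle block $z_1,\dots,z_{2p+1}$, add the pairs $z_1z_2,\dots,z_{2p-1}z_{2p}$ in turn by Lemma 4, each attached to the one before. Then add $z_{2p+1}$ with its two cycle edges. This last step raises $\nu$ by one, so Lemma 3 applies.

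We end with a rigid spanning subgraph that has the same $\nu$ as $H$. So $H$ is rigid. By (10), any solution of (4) gives a solution $a_k=\alpha_k\lambda_k$ of (11). Generically, then, $\delta=0$ and the $\alpha_k$ are all equal, as required.

*Case 2: every swap in $\mathcal F$ preserves the mix.* Let $D$ be the set of nodes exposed by some frame in $\mathcal F$. If $j\in D$, then $\nu(H-j)=\nu(H)$. So generically column $j$ of $C$ is a combination of the other columns, and some vector of $\ker C$ is nonzero at $j$. By Lemma 2(a), $D$ is independent.

Let $i\in\partial D$, so that $i\notin D$. In a frame of $\mathcal F$ that exposes one of its neighbors, $i$ lies in an edge block whose other end is in $D$. A swap changes the block of $i$ only if $i$ is the pivot. In that case the old and new partners both lie in $D$, and the mix is preserved. So in every frame of $\mathcal F$, node $i$ is matched into $D$ by an edge with one and the same mix $r(i)$. This has two consequences:

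- $|\partial D|\le|D|-(n-\nu)$, because $F_0$ matches $\partial D$ into the covered part of $D$;
- $r_{ij}=r(i)$ for every neighbor $j\in D$ of $i$, as one sees by exposing $j$ and swapping.

The matrix $C$ maps vectors supported on $D$ to vectors supported on $\partial D$. By the first consequence, it annihilates a subspace of them of dimension at least $n-\nu$. At regular strengths, this subspace is all of $\ker C$. By the second consequence, $(W_yu)(i)=r(i)(Cu)(i)=0$ for $u\in\ker C$ and $i\in\partial D$. Hence $Au$ vanishes outside $D$.

By (10), every solution of (4) therefore satisfies
$$
\sum_{k\le\nu}\alpha_kh_k(i)=0\quad(i\notin D),\qquad \sum_{k\le\nu}\alpha_k\lambda_kh_k=\delta\iota. \tag{12}
$$
In the basis $\{CM^p\}$ of (9), this system has coefficients rational in the strengths.

Evaluate it at the strengths that Lemma 1(b) gives for $F_0$. The second equation at an exposed node gives $\delta=0$. Cycle blocks avoid $D$, and every edge block has an end outside $D$. So Lemma 1(b) gives $\alpha_k=0$ for all $k$. Generically, then, (12) has only the zero solution, and $\Delta M=0$. ∎

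**Lemma 6.** *If $\nu(H-z)=n-1$ for some node $z$, then generically (4) has only the zero solution.*

*Proof.* Use the strengths of Lemma 1(b) on $H-z$, and zero strengths at $z$. Then $\ker C$ is spanned by $e_z$. So $\Delta=\sum_{k<n}\alpha_kw_kw_k'+\alpha_0e_ze_z'$ by (7). The two diagonal equations at $z$ give $\alpha_0=\delta=0$, and Lemma 1(b) gives $\alpha_k=0$. As a system in the entries of $\Delta$ and in $\delta$, (4) has rational coefficients. So the conclusion holds generically. ∎

**Lemma 7.** *Let $H$ be connected, with $\nu=n$. Generically, (4) has only the zero solution if $H$ is not exceptional, and exactly one solution for each $\delta$ if $H$ is exceptional.*

*Proof.* Generically $C$ is nonsingular. At the strengths of Lemma 1(b), $\delta=0$ forces $\Delta=0$. So generically there is at most one solution for each $\delta$. If Lemma 6 applies, there is only the zero solution.

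*Step 1: if Lemma 6 does not apply, properties 1 and 2 hold.* No frame has a cycle block, since deleting a node of the cycle would make Lemma 6 apply. So $H$ has a perfect matching. Write $m(i)$ for the partner of $i$ in it. Call a set $S$ *tight* if it is independent and $\partial S=m(S)$.

We use the theorem of Tutte (1953): the nodes of a graph can all be covered by disjoint edges and odd cycles if and only if $|\partial S|\geq|S|$ for every independent set $S$. Applied to $H-m(i)$, it gives an independent $S$ with $|\partial S\setminus\{m(i)\}|<|S|$. Since $\partial S\supseteq m(S)$, this set is tight and contains $i$.

If $S$ and $S^*$ are tight, so is $S\cup(S^*\setminus m(S))$. It is independent because $\partial S=m(S)$. Moreover, a neighbor of $a\in S^*\setminus m(S)$ has the form $m(a^*)$ with $a^*\in S^*$. We cannot have $a^*\in m(S)$, since then $a\in\partial S=m(S)$.

So a maximal tight set containing $i$ meets every edge of the matching. This is property 2.

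*Step 2: a formula.* Assume properties 1 and 2. Let $S$ be an independent set of size $n/2$. Then $C$ maps the vectors supported on $S$ onto those supported on its complement $\bar S$. So $C^{-1}$ vanishes on $\bar S\times\bar S$.

Choosing $S$ to contain $i$ gives $(W_yC^{-1}W_y)_{ii}=0$. Choosing $S$ to contain a neighbor of $i$ gives $(C^{-1})_{ii}=0$. For a permutation $\sigma$, put $p_\sigma=\operatorname{sgn}(\sigma)\prod_aC_{a\sigma(a)}/\det C$, and note that $p_\sigma=p_{\sigma^{-1}}$. Cramer's rule yields
$$
(AC^{-1}A)_{ii}=-2(W_yC^{-1})_{ii}=-\sum_{\sigma:\,p_\sigma\ne0}p_\sigma\big(r_{i\sigma(i)}+r_{i\sigma^{-1}(i)}\big). \tag{13}
$$

*Step 3: the exceptional case.* Any $\sigma$ with $p_\sigma\ne0$ exchanges $S$ and $\bar S$. So $\{a\sigma(a):a\in S\}$ and $\{a\sigma^{-1}(a):a\in S\}$ are perfect matchings. Their edges at $i$ are $i\sigma(i)$ and $i\sigma^{-1}(i)$, in some order. By property 3, (13) equals a constant $\kappa$ that does not depend on $i$.

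Then $\Delta^*=AC^{-1}A-\kappa A$ is symmetric with zero diagonal, and $\Delta^*M=A-\kappa C$. So $(\delta\Delta^*,\delta)$ solves (4) for every $\delta$.

*Step 4: property 3 fails.* Take a perfect matching whose mixes are not all equal. Since $H$ is connected, two of its edges with mixes $r_1\neq r_2$ are joined by a third edge. The three edges form a path $P$ on four nodes.

Apply Lemma 4 to the first edge together with an auxiliary isolated node. It shows that, for generic strengths on $P$, a combination of the $w_kw_k'$ with zero diagonal is a multiple of $C$.

If $(\Delta,\delta)$ solves (4) on $P$, then $\Delta M-\delta A$ is such a combination, by (6) and (10). So $\Delta=\delta AC^{-1}A+sA$ for some $s$. By (13) applied to $P$,
$$
0=\operatorname{diag}(\Delta)=-2\delta\,(r_1,r_1,r_2,r_2)'+s\iota .
$$
Hence $\delta=s=0$.

Now put generic strengths on $P$ and on the other edges of the matching, and zero strengths elsewhere. These strengths are regular, by Lemma 1(c) for this spanning subgraph. So any solution $\Delta$ is block diagonal. Its block on $P$ vanishes and $\delta=0$. Its other blocks then vanish by the calculation for an edge in Lemma 1. Thus (4) has only the zero solution at one point, and hence generically. ∎

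### Theorem 2

*Proof.* Take nonzero strengths that are regular for $G$ and generic for Lemmas 2(b), 5 and 7 on each component. Let $(\Delta,\delta)$ solve (4).

The matrix $M$ is block diagonal across components. So for each component $H$, the pair $(\Delta_H,\delta)$ solves (4) on $H$. Each $w_k$ with $\lambda_k\ne0$ is supported on one component, so $\Delta M$ is block diagonal by (10).

(a) Apply Lemma 5 or Lemma 7 to a component that is not exceptional. This gives $\delta=0$. The same lemmas then give $\Delta_HM_H=\alpha_HC_H$ on every component, for some scalars $\alpha_H$. By (8), $\tilde C$ is block diagonal with blocks $(1+\alpha_H)C_H$. In particular, it vanishes off $G$.

If the rival satisfies (A3), its endogenous network also vanishes off $G$, and so does $\Delta$. On a component with an edge, $\Gamma=\Delta_H-\alpha_HA_H$ then meets the conditions of Lemma 2(b). So $\Gamma=0$. Its diagonal is $-\alpha_H\iota$, which gives $\alpha_H=0$ and $\Delta_H=0$. Thus $\Delta=0$, and the rival equals $\theta$.

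(b) Every component is exceptional, so $C$ is nonsingular and $\Delta$ is block diagonal by (10). By Lemma 7, the solutions of (4) are $(\delta\Delta^*,\delta)$, where $\Delta^*$ has the blocks constructed there. We have $\Delta^*\ne0$, because $\operatorname{diag}(\Delta^*M)=\iota$. By Theorem 1, the identified set lies on a line.

For small $\delta\ne0$, the rival satisfies (A2). On each component, (8) gives
$$
\tilde C=(1-\delta\kappa)C-\delta^2\Delta^* .
$$
This is nonzero on every edge for small $\delta$. At distinct nonadjacent nodes, $\tilde C_{ij}=-\delta\tilde A_{ij}$. So the rival also satisfies (A3). ∎

### Corollaries 1–3

*Proof of Corollary 1.* If all components are exceptional, then $G$ has a perfect matching and an independent set of size $N/2$. This gives the first claim.

If $Np_N\le\frac12\log N$, there is an isolated node with probability tending to one (Erdős and Rényi, 1960). Otherwise, for even $N$, the probability of an independent set of size $N/2$ is at most $2^N\exp\{-p_NN(N-2)/8\}$, which tends to zero. ∎

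*Proof of Corollary 2.* Edges of $G_x\setminus G_y$ have mix $0$, and edges of $G_y\setminus G_x$ have mix $1/\beta$. On a shared edge, the map from the two weights to the strength and the mix is a diffeomorphism off a null set. Almost all mixes on shared edges differ from each other and from $0$ and $1/\beta$. For such mixes, the exceptional components are exactly those listed. The set of unidentified structures is semialgebraic, and hence measurable. The claim follows from Theorem 2 and Fubini's theorem. ∎

*Proof of Corollary 3.* If $\nu(G)=N-1$, apply Lemma 6 to $G$ with $z$ an exposed node. If $\nu(G)=N$, then generically $\Delta$ is block diagonal by (10). Lemma 7 gives first $\delta=0$ and then $\Delta=0$. ∎

### Theorem 3

*Proof.* As in Theorem 1, rivals correspond to matrices $\Delta$ with zero diagonal such that each $\Delta\Pi_k$ has a constant diagonal $\delta_k\iota$. In addition, $\Delta$ must be symmetric if $W_y$ is required to be, and each $\Delta\Pi_k$ must be symmetric if the $W_k$ are required to be.

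(b) This homogeneous system has $N(N-1)$ unknowns, or half as many if $\Delta$ is symmetric. Each covariate contributes $N-1$ equations, and a further $N(N-1)/2$ if $W_k$ is symmetric. In each of the four cases, $K<K^*$ means that there are fewer equations than unknowns. So there is a line of solutions.

Small solutions preserve (A2). They also preserve (A3) when everyone is tied to everyone else.

(a) The coefficients of the system are rational in the parameters. So it suffices to find one point, with $A$ invertible, at which the only solution is $\Delta=0$. This point need not satisfy (A2) or (A3).

*All networks symmetric.* Apply Corollary 3 to the first covariate and the complete graph, which is not exceptional for $N\ge3$.

*Only the $W_k$ symmetric.* Take $\beta_1=1$, $W_1=0$ and $\beta_2=0$. Let $W_2$ be the adjacency matrix of a path on $N$ nodes, which has distinct eigenvalues. Let $A$ be a matrix of eigenvectors of $W_2$, with columns ordered and scaled to give a unit diagonal. This is possible because its determinant has a nonzero term.

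Put $F=\Delta A^{-1}$. Both $F$ and $FW_2$ are symmetric, so $F$ commutes with $W_2$. Hence $\Delta=FA=AL$ for a diagonal matrix $L$. Since $\operatorname{diag}(\Delta)=0$, we get $L=0$.

In the last two cases, take $W_y=0$ and all $\beta_k=0$. Let $q_{ij}=(W_{k,ji})_{k\le K}$, which is a free vector in $\mathbb R^K$ for each ordered pair $i\neq j$. With $\delta=(\delta_1,\dots,\delta_K)'$, the equations are
$$
\sum_{j\ne i}\Delta_{ij}\,q_{ij}=\delta,\qquad i=1,\dots,N.
$$

*Only $W_y$ symmetric.* Place nodes $1,\dots,N-1$ on a circle. Orient each pair from $i$ to $j$ if the clockwise arc from $i$ to $j$ is the shorter one, breaking ties arbitrarily. Orient every pair containing $N$ towards $N$. Each node then has at most $\lceil N/2\rceil\le K$ outgoing pairs.

For each $i$, let the $q_{ij}$ with $i\to j$ be distinct unit vectors, and let the others be zero. Equation $N$ gives $\delta=0$. Equation $i$ then gives $\Delta_{ij}=0$ whenever $i\to j$. By symmetry, $\Delta=0$.

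*No symmetry.* Since $K\ge N$, we may take $q_{ij}=e_j$. Equation $i$ gives $\delta_i=0$, and also $\delta_k=0$ for $k>N$. So $\delta=0$, and then $\Delta=0$. ∎

### Proposition 1

*Proof.* If $i$ is tied to $j$ but $j$ is not tied to $i$, put $f=e_i+\varepsilon e_j$. If all ties are reciprocated but the graph is not complete multipartite, there are nodes $i,j,l$ such that $j$ and $l$ are tied to each other and neither is tied to $i$. In that case put $f=e_i+\varepsilon e_j+\varepsilon^2e_l$. In both cases, $(f'C_k)(i)=0$ for all $k$.

Take a small $\varepsilon\ne0$. Replace row $i$ of $A$ by $f'A/(f'A)(i)$ and row $i$ of each $C_k$ by $f'C_k/(f'A)(i)$, keeping the $\beta_k$. This multiplies $A$ and all the $C_k$ on the left by the same invertible matrix, which is close to but different from $I$. So we obtain a nearby structure with the same $\Pi_k$, and it satisfies (A1) and (A2).

It remains to check (A3). If $(f'A)(p)\ne0$ for some $p\neq i$, then some node in the support of $f$ is tied to $p$. So for some $k$, $(f'C_k)(p)$ is a nonzero polynomial in $\varepsilon$. It does not vanish for small $\varepsilon\neq0$. ∎

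### Proposition 2

*Proof.* The homogeneous form of (5) is (4), up to the sign of $\Delta$. So $R(\Pi)$ has full column rank. The map $(R'R)^{-1}R'b$ is therefore smooth near $\Pi$, and it equals the true $\phi$ at $\Pi$. It follows that $\hat\theta$ is a smooth function of $\hat\Pi$ near $\Pi$, with value $\theta$ at $\Pi$. The delta method completes the proof. ∎
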